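# The Smallest Linear Programs for Linearly Linked Piecewise Linear Models in Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study piecewise linear models whose grid coordinates are linked by a fixed system of integer linear equations, such as flow conservation in a gas network. Suppose that the grids are uniform with $n$ steps per axis and that the system has an integer solution well inside them. We prove that the smallest linear program for the convex hull then has $\Theta(n^\tau)$ inequalities, where $\tau$ is the treewidth of the system in the sense of matroid theory. The lower bound is unconditional. It also holds for linear relaxations of small fixed error and for exact second-order cone programs. For a single node of fixed odd degree $d\ge3$, with arbitrary triangulations of at most $l$ cells each, the worst-case size at small fixed error is $l^{(d+1)/2}$ up to a factor $O(\log^2 l)$. For even $d$ the exponent lies between $d/2$ and $d/2+1$.

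**Keywords:** Mixed Integer Programming, Extended Formulations, Gas Optimisation, Piecewise Linear Functions, Treewidth

## 1 Introduction

Mixed integer models of gas transport replace the nonlinear behaviour of every pipe and compressor by a piecewise linear function on a grid. One such segment is easy to convexify. The difficulty comes from the equations that tie the segments together. Martin and Möller [1], see also [2], studied the $d$ segments that meet in one node. They showed that the convex hull has $O(l^d)$ vertices if every segment has at most $l$ cells of bounded size, and they obtained cuts from a linear program over these vertices. They had no description of the facets, and they proposed to carry the method over to larger subsystems.

How large must a linear program for such a subsystem be, if arbitrary auxiliary variables are allowed? We give two answers.

- Take any fixed subsystem whose linking equations are linear and integral in the grid coordinates, with uniform grids of $n$ steps and an integer solution well inside them. Then the optimal size is $\Theta(n^\tau)$, where $\tau$ is the treewidth of the equations (Theorem 2). Dynamic programming attains this size. No choice of cuts, auxiliary variables or ideal mixed integer formulation improves on it by more than a constant factor.
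- For the node polyhedron of [1] with arbitrary grids and a small fixed error, the exponent $d$ can be lowered to $\lfloor d/2\rfloor+1$, and in the worst case not below $\lceil d/2\rceil$ (Theorem 3). For odd $d$ these numbers agree.

Small ideal formulations of a single function are given in [3, 4], and Liers and Merkert [5] describe the hull of the interval choices for flows along a path. Upper bounds from dynamic programming and width parameters are well known [6, 7, 8], and our upper bound for uniform grids is of this kind.

Our main contribution is the lower bound. The closest results we know show that some sets of small treewidth need large programs [9], or determine the exponent up to a constant factor, for correlation polytopes in minor-closed classes [10] and for lifted constraint satisfaction problems [11]. Exact exponents are known in other models, namely for monotone circuits counting graph homomorphisms [12] and for restricted decision trees solving $d$-SUM [13]. We obtain the exact exponent for unrestricted linear programs and for every fixed linear system. Borrowed techniques are credited where they are used.

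## 2 The Polyhedron

We begin with one node that has $d$ segments, at least one ingoing and one outgoing. Each grid point of segment $j$ carries a pressure at the node and a flow. Outgoing flows are counted as negative. The state $(p_j,q_j)$ of the segment is a convex combination of the grid points of one cell, for example a triangle. The states must satisfy

$$p_1=\dots=p_d,\qquad q_1+\dots+q_d=0. \tag{1}$$

The admissible multipliers form the *node polyhedron* of [1]. If the pressure equations are omitted, we speak of the *flow polyhedron* of the node.

In general we have a set $E$ of $k$ segments. Segment $j$ has a finite family $N_j$ of grid points in $\mathbb R^{m_j}$, which is covered by subsets called *cells*. A vector $\lambda^j\in\mathbb R^{N_j}_{\ge0}$ satisfies the *set condition* if its entries sum to one and its support lies in a cell. Put $x_j(\lambda)=\sum_{g\in N_j}\lambda^j_g\,g$ and $m=\sum_j m_j$. Let $A$ be an integer matrix with one block of $m_j$ columns for each segment, and let $b$ be an integer vector. We consider the nonconvex set

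$$P=\{\lambda=(\lambda^j)_{j\in E}\mid \text{all }\lambda^j\text{ satisfy the set condition},\ A\,x(\lambda)=b\},$$

which we assume to be nonempty.

The grids are *uniform of size $n$* if $N_j=\{0,\dots,n\}^{m_j}$ and every cell lies in a unit cube. This includes special ordered sets of type 2 and all the usual triangulations of a regular grid.

With uniform grids the linked quantities must be grid coordinates. This allows flow conservation in any network, pressure equations at both ends of a compressor, and a pressure equation at one end of a pipe. It does not allow both end pressures of a pipe to be linked, since one of them depends nonlinearly on the other and on the flow.

### Notation

A *formulation of size $R$* of a polytope $Q$ is a system of $R$ linear inequalities and any number of equations whose solution set is mapped onto $Q$ by a linear map. We use three measures.

- $\operatorname{xc}(P)$ is the least size of a formulation of $\operatorname{conv}P$.
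- $\operatorname{xc}_\varepsilon(P)$ is the least size of a formulation of an *$\varepsilon$-relaxation*. This is a polytope that contains $\operatorname{conv}P$ and lies within $\ell_1$-distance $\varepsilon$ of it. Clearly $\operatorname{xc}_\varepsilon(P)\le\operatorname{xc}(P)$.
- $\operatorname{soc}(P)$ is the least $R$ such that $\operatorname{conv}P$ is a linear image of an affine section of a product of $R$ cones of positive semidefinite $2\times2$ matrices. Every second-order cone program of total cone dimension $R$ can be written with $O(R)$ such cones [14].

Let $a\ge1$ be an integer bound for the $\ell_1$-norms of the rows of $A$. Put $L=\ker A$ and $r=\dim L$. We always assume $r\ge1$. For $Y\subseteq E$, the vector $x_Y$ agrees with $x$ on the blocks in $Y$ and is zero elsewhere. We set

$$L_Y=\{x\in L\mid x=x_Y\},\qquad \kappa(Y)=\dim L_Y .$$

The function $\kappa$ is monotone. It is supermodular because $L_Y+L_{Y'}\subseteq L_{Y\cup Y'}$ and $L_Y\cap L_{Y'}=L_{Y\cap Y'}$.

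**Definition 1** *A decomposition is a tree $T$ together with a placement of every segment at a vertex of $T$. The branches at a vertex $v$ are the sets of segments placed in the components of $T-v$. The width of $v$ is $r-\sum_B\kappa(B)$, where $B$ runs over the branches at $v$. The treewidth $\tau=\tau(A)$ is the minimum, over all decompositions, of the largest width.*

For blocks of one column this is the treewidth of a matroid [15] or of a linear code [16]. We have $1\le\tau\le r$. Indeed, a tree with one vertex has width $r$, and $L$ vanishes on every segment placed at a vertex of width zero.

## 3 The Problem

We fix the subsystem, refine its grids, and ask how the three measures grow.

**Theorem 2** *Fix $A$ and $\theta>0$. There are constants $c,C,\varepsilon>0$ such that the following holds for all sufficiently large $n$ and every $P$ with matrix $A$ and uniform grids of size $n$.*

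*(a) $\operatorname{xc}(P)\le Cn^\tau$.*

*(b) If $Ax=b$ has an integer solution in $[\theta n,(1-\theta)n]^m$, then $\operatorname{xc}_\varepsilon(P)\ge cn^\tau$ and $\operatorname{soc}(P)\ge cn^\tau$.*

**Theorem 3** *Fix the numbers of ingoing and outgoing segments of a node of degree $d\ge3$. Consider arbitrary grids with at most $l$ cells per segment and a bounded number of grid points per cell.*

*(a) There is $\varepsilon>0$, depending only on $d$, such that for all large $l$ there are triangulations for which both the node polyhedron and the flow polyhedron satisfy*
$$\operatorname{xc}_\varepsilon(P)=\Omega(l^{\lceil d/2\rceil}),\qquad \operatorname{soc}(P)=\Omega(l^{\lceil d/2\rceil}).$$

*(b) For every fixed $\varepsilon>0$, every node polyhedron satisfies $\operatorname{xc}_\varepsilon(P)=O(l^{\lfloor d/2\rfloor+1}\log^2 l)$.*

*(c) Every flow polyhedron satisfies $\operatorname{xc}(P)=O(l^{\lfloor d/2\rfloor+1})$, and $\operatorname{xc}_\varepsilon(P)=O(l^{\lceil d/2\rceil}\log l)$ for every fixed $\varepsilon>0$.*

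### 3.1 The formulation along a tree

**Proof 4** (of Theorem 2(a)). If we fix one cell for every segment, the corresponding part of $P$ is a polytope. Subtract one grid point of each chosen cell from all points of that cell. The polytope is then given by an integer system whose matrix has size and entries bounded in terms of $A$. By Cramer's rule there is an integer $\Delta$, depending only on $A$, such that the coordinates of all its vertices are multiples of $1/\Delta$. Hence $\operatorname{conv}P=\operatorname{conv}P'$, where $P'$ consists of the points of $P$ with such coordinates.

Take a decomposition of width $\tau$. For $\lambda\in P'$ and $x=x(\lambda)$, the *record* of $\lambda$ at a vertex $v$ consists of

- the vectors $\lambda^j$ of the segments placed at $v$, and
- for each neighbour $u$ of $v$, the vector $s_{vu}=Ax_B$, where $B$ is the branch in the direction of $u$.

Consider the linear map that sends $x$ to the blocks $x_j$ placed at $v$ and to the vectors $Ax_B$. Its kernel in $L$ is $\bigoplus_B L_B$. So it maps $\{Ax=b\}$ onto an affine space of dimension at most $\tau$. On this space a suitable set of at most $\tau$ coordinates determines all the others, and each coordinate takes $O(n)$ values on $P'$. Each $x_j$ arises from $O(1)$ vectors $\lambda^j$. Thus only $O(n^\tau)$ records occur at $v$.

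The formulation has one probability distribution on the records at each vertex. For every edge $uv$ it requires that $s_{uv}$ and $b-s_{vu}$ have the same distribution. It is mapped to the expected values of the $\lambda^j$. Its only inequalities are $O(n^\tau)$ nonnegativity constraints, and its image contains $P'$.

Conversely, take a solution. Starting from a root, we can draw records with the prescribed distributions so that $s_{uv}+s_{vu}=b$ on every edge. Together they contain one vector $\lambda^j$ for each segment, and this vector satisfies the set condition. The record at $v$ satisfies $Ax_{E_v}+\sum_us_{vu}=b$, where $E_v$ is the set placed at $v$. Summing over all $v$ gives $Ax=b$, because a tree has one more vertex than it has edges. So the random point lies in $P$, and its expectation lies in $\operatorname{conv}P$. ∎

### 3.2 From valid inequalities to lower bounds

An inequality of a formulation can help to derive a valid inequality $f\ge0$ only if it is tight wherever $f$ is tight. We therefore look for a random $f$ that is often positive, but is rarely positive on a large part of a prescribed set without having zeros in that set. We write $t_+=\max(t,0)$.

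**Definition 5** *Let $X$ be a finite set of tuples $x=(x_j)_{j\in E}$, and let $K,D\ge1$. A $(K,D)$-test for $X$ is a random function $f(x)=\sum_jf_j(x_j)$ together with random sets $I,Z\subseteq X$ such that*

*(T1) $|f_j|\le K$ for all $j$, $f\ge0$ on $X$, $f=1$ on $I$, and $f=0$ on $Z$;*

*(T2) $\Pr[x\in I]\ge1/K$ for every $x\in X$;*

*(T3) $\mathbb E\,(|S\cap I|-K|S\cap Z|)_+\le KD$ for every $S\subseteq X$.*

This notion does not depend on the names of the values $x_j$.

A *marking* of $P$ selects distinct integral grid points in every segment, in such a way that no cell contains two marked points and every cell containing a marked point has diameter at most $1$ in the maximum norm. Let $X$ be the set of tuples of marked points with $Ax=b$. We identify each $x\in X$ with the corresponding $0/1$ point of $P$.

**Lemma 6** *If the set $X\neq\emptyset$ of a marking has a $(K,D)$-test, then $\operatorname{xc}_\varepsilon(P)+1$ and $\operatorname{soc}(P)+1$ are at least $c|X|/D$. Here $c,\varepsilon>0$ depend only on $K$, $k$ and $a$.*

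The proof uses the factorisations of [17, 18] and the hyperplane separation bound, see [19]. The ranges of $2\times2$ matrices are used in a similar way in [20].

**Proof 7** *1) Lifting $f$ to $P$.* Let $u(\lambda)$ be the total weight that $\lambda$ puts on unmarked points. Put $M=2akK$ and

$$\hat f(\lambda)=\sum_j\sum_{g\text{ marked}}f_j(g)\lambda^j_g+M\,u(\lambda).$$

We claim that $\hat f\ge0$ on $P$. If $u=u(\lambda)\ge1/(2a)$, this is clear, since the double sum is at least $-kK$. Otherwise the support of each $\lambda^j$ contains exactly one marked point $x_j$, and $|x_j-x_j(\lambda)|_\infty\le u$. The integer vector $Ax-b$ then has entries of absolute value at most $au<1$. So $x\in X$, and $\hat f(\lambda)\ge f(x)-Ku+Mu\ge0$.

*2) Linear programs.* Put $\varepsilon=1/(2K^2M)$ and take a formulation of size $R$ of an $\varepsilon$-relaxation. The inequality $\hat f+M\varepsilon\ge0$ is valid for it. Fix a preimage of each $x\in X$, and let $g_t(x)$ be the slack of the $t$-th inequality there. Put $g_0=1$. By Farkas' lemma,

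$$f(x)+M\varepsilon=\sum_{t=0}^R y_t\,g_t(x)\qquad(x\in X),$$

with multipliers $y_t\ge0$ that depend on $f$. Discard the $g_t$ that vanish identically, and scale the others to have maximum $1$. Then $y_t\le kK+1$.

Multiply the identity by $\chi=\mathbb 1_I-K\mathbb 1_Z$ and sum over $X$. The left side is at least $|I|-KM\varepsilon|X|$, which has expectation at least $|X|/(2K)$. On the right side,

$$\sum_x\chi(x)g_t(x)=\int_0^1\sum_{x:\,g_t(x)>\xi}\chi(x)\,d\xi .$$

By (T3), the positive part of this number has expectation at most $KD$. Hence $|X|/(2K)\le(R+1)(kK+1)KD$.

*3) Cone programs.* Take a representation with $R$ cones. Pass to the smallest face of their product that contains the feasible set. This face is a product of semidefinite cones of order at most two, and the feasible set meets its relative interior. Conic duality gives

$$f(x)=y_0+\sum_{t=1}^R\langle F_t,G_t(x)\rangle\qquad(x\in X).$$

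Here $y_0\ge0$ and $F_t\succeq0$ depend only on $f$, and $G_t(x)\succeq0$ depends only on $x$.

For each $t$, group the points with $G_t(x)\neq0$ into classes according to the range of $G_t(x)$. Select each class with probability $1/2$, independently of the other classes and of the test. Let $S_t$ be the union of the selected classes, and put $S_0=X$.

Let $x\in I$. If $y_0>0$, then $Z$ is empty, so $S_0$ contains $x$ and misses $Z$. Otherwise $\langle F_t,G_t(x)\rangle>0$ for some $t$. For every $z\in Z$ the range of $G_t(z)$ lies in $\ker F_t$, which has dimension at most one. So $Z$ meets at most one class, and this is not the class of $x$. With probability at least $1/4$, the set $S_t$ therefore contains $x$ and misses $Z$. Now (T2) and (T3) give $|X|/(4K)\le(R+1)KD$. ∎

### 3.3 The construction of the valid inequalities

The next theorem is the core of the paper. It needs no assumption on the grids.

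**Theorem 8** *For every $A$ there is a constant $K$ with the following property. Let $X$ be a finite nonempty set of integer solutions of $Ax=b$. Let $D$ be the largest number of points of $X$ in an affine space of dimension $r-\tau$. Then $X$ has a $(K,D)$-test.*

The idea is to label the values $x_j$ by means of random maps $x\mapsto\alpha x+\beta$ modulo $1$. These maps respect the equations, so the equations restrict which labels can occur together. A single map is not random enough for (T3). We therefore use several maps and allow a few of them to fail.

We need three lemmas first. Call a family of pairwise disjoint sets $Y_i\subseteq E$ *heavy* if $\sum_i\kappa(Y_i)>r-\tau$. The first lemma is the duality theorem of Amini, Mazoit, Nisse and Thomassé [21] in our setting. We include a proof along the lines of [22].

**Lemma 9** *There is a family $\mathcal B$ of nonempty subsets of $E$, closed under taking supersets, such that any two members of $\mathcal B$ intersect and every heavy family has a member in $\mathcal B$.*

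**Proof 10** A *partial decomposition* is a decomposition in which some leaves are declared open, at least one vertex is not open, and every vertex that is not open has width less than $\tau$. The sets placed at the open leaves are its *open sets*. A leaf carrying the empty set has width zero. By the definition of $\tau$, every partial decomposition therefore has a nonempty open set.

So there are families of nonempty sets that are closed under supersets and contain an open set of every partial decomposition. Let $\mathcal B$ be a minimal one. A heavy family forms the open sets of a star, with the remaining segments at the centre. Hence it has a member in $\mathcal B$.

Suppose that $Y_1,Y_2\in\mathcal B$ are disjoint. We may take both to be minimal members. By the minimality of $\mathcal B$, there is a partial decomposition $T_i$ whose only open set in $\mathcal B$ is $Y_i$. Choose $W$ with $Y_1\subseteq W\subseteq E\setminus Y_2$ that maximises $\kappa(W)+\kappa(E\setminus W)$.

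In $T_1$, move all of $W$ to the leaf of $Y_1$. Consider a vertex that is not open, with branches $B_0\supseteq Y_1$ and $B_1,\dots,B_t$. The new branches are $B_0\cup W$ and the sets $B_i\setminus W$. With $W'=W\cap B_0$ we have

$$\begin{aligned}\kappa(B_0\cup W)-\kappa(B_0)&\ge\kappa(W)-\kappa(W')\\&\ge\kappa(E\setminus W')-\kappa(E\setminus W)\\&\ge\sum_{i=1}^t\big(\kappa(B_i)-\kappa(B_i\setminus W)\big).\end{aligned}$$

The first step is supermodularity, and the second is the choice of $W$. For the third, add the sets $B_1,\dots,B_t\subseteq E\setminus W'$ to $E\setminus W$ one at a time, and use supermodularity and monotonicity. Thus the width of the vertex does not increase.

In the same way, move $E\setminus W$ to the leaf of $Y_2$ in $T_2$. Delete the two leaves and join their neighbours. Every remaining vertex keeps its branches, so we obtain a partial decomposition. Its open sets are subsets of sets outside $\mathcal B$, and so they lie outside $\mathcal B$. This is a contradiction. ∎

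For a real vector $y$, let $\|y\|$ be the largest distance of a coordinate of $y$ to the nearest integer. This defines a distance on the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. The image in $\mathbb T^m$ of a rational subspace $U$ is a compact group, and we denote its uniform distribution by $\nu_U$. If $h\in\mathbb Z^m$ is not orthogonal to $U$, then $h^Ty$ is uniform modulo $1$ under $\nu_U$.

For $U\subseteq L$, let $\operatorname{supp}U$ be the set of segments on which $U$ does not vanish. Call $Y\subseteq E$ *$U$-closed* if $Az_Y=0$ for all $z\in U$. Put $\rho=2^{-k-2}$.

**Lemma 11** *Let $U\subseteq L$ be a rational subspace with $\dim U>r-\tau$.*

*(a) There is a segment $j(U)\in\operatorname{supp}U$ such that every $U$-closed set containing $j(U)$ belongs to $\mathcal B$.*

*(b) There is $z^U\in U$ such that $\|z^U_j\|>\rho$ for all $j\in\operatorname{supp}U$, and $\|Az^U_Y\|>\rho$ for all $Y$ that are not $U$-closed.*

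**Proof 12** (a) Let $Y_1,\dots,Y_t$ be all the $U$-closed sets outside $\mathcal B$. Put $Y_i'=Y_i\setminus(Y_1\cup\dots\cup Y_{i-1})$. Let $U_i$ consist of the vectors of $U$ that vanish on $Y_1\cup\dots\cup Y_i$, with $U_0=U$. The map $z\mapsto z_{Y_i}$ sends $U_{i-1}$ into $L_{Y_i'}$ and has kernel $U_i$. The sets $Y_i'$ are disjoint and lie outside $\mathcal B$, so they do not form a heavy family. Therefore

$$\dim U-\dim U_t\le\sum_i\kappa(Y_i')\le r-\tau<\dim U.$$

Hence $U_t\ne0$, and any segment in $\operatorname{supp}U_t$ will do.

(b) There are fewer than $2^{k+1}$ conditions. Each of them holds as soon as $\|h^Tz\|>\rho$ for a certain integer vector $h$ that is not orthogonal to $U$. Under $\nu_U$ each condition thus fails with probability at most $2\rho=2^{-k-1}$. ∎

It is important that $\rho$ does not depend on $U$. This lets us fix the remaining constants before we decide which subspaces are needed. Put

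$$\delta=\rho/(6a),\qquad\gamma=\delta^m/2.$$

For every rational subspace $U$ we have

$$\nu_U\{y\mid\|y\|\le\delta\}\ge\delta^m. \tag{2}$$

To see this, divide the torus into $\delta^{-m}$ cubes of side $\delta$. One of them has measure at least $\delta^m$, and a translation within the group moves it into the set in (2).

Choose a continuous function $\varphi:\mathbb T^m\to[0,1]$ that equals $1$ for $\|y\|\le\delta$ and $0$ for $\|y\|\ge2\delta$. Choose a real trigonometric polynomial

$$\psi(y)=\sum_{h\in\mathcal H}c_h\,e^{2\pi i\,h^Ty}\qquad\text{with}\qquad|\varphi-\psi|\le\delta^m/8,$$

where $\mathcal H\subset\mathbb Z^m$ is finite.

Let $S\subset\mathbb Z^m$ be a finite nonempty subset of a translate of $U$. We call $S$ *$s$-spread in $U$* if, for every $h\in\mathcal H$ that is not orthogonal to $U$, the form $h^Tx$ takes each value on at most $|S|/s$ points of $S$.

**Lemma 13** *Let $S$ be $s$-spread in a rational subspace $U$, and let $\alpha$ be uniform in $[0,1]$. With probability at least $1-C_1/s$ the following holds for all $x\in S+U$ and all $z\in U$:*

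$$|\{x'\in S\mid\|\alpha(x'-x)-z\|\le2\delta\}|\ge\gamma|S|. \tag{3}$$

*The constant $C_1$ depends only on $A$.*

**Proof 14** For $h\in\mathcal H$ not orthogonal to $U$, let $\mu_h$ be the average of $e^{2\pi i\alpha h^Tx'}$ over $x'\in S$. Then $\mathbb E|\mu_h|^2$ is the probability that two independent uniform points of $S$ give the same value of $h^Tx'$. This is at most $1/s$. Put $\eta=\delta^m/(4\sum_h|c_h|)$. By Markov's inequality, all these $|\mu_h|$ are at most $\eta$ with probability at least $1-|\mathcal H|/(\eta^2s)$.

Suppose that this happens, and average $\psi(\alpha(x'-x)-z)$ over $x'\in S$. The terms with $h\not\perp U$ contribute at most $\delta^m/4$ in absolute value. The other terms contribute

$$\sum_{h\perp U}c_h=\int\psi\,d\nu_U\ge\tfrac78\delta^m,$$

by (2). So the corresponding average of $\varphi$ is at least $(\frac78-\frac14-\frac18)\delta^m=\gamma$. This implies (3). ∎

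Now we can prove the theorem.

**Proof 15** (of Theorem 8). After subtracting one point of $X$ from all points we have $X\subset L$. We proceed in four steps.

*1) Definition of the test.* Let $\mathcal U$ be the finite set of subspaces of dimension greater than $r-\tau$ that arise from $L$ by imposing equations $h^Tx=0$ with $h\in\mathcal H$. It contains $L$ itself. Every $U\in\mathcal U$ receives $J=2\tau(k+1)$ *rounds* of its own, so there are $w=J|\mathcal U|$ rounds in all.

For each round $\omega$ draw $\alpha_\omega$ uniformly from $[0,1]$ and $\beta_\omega$ from $\nu_L$, all independently. Put

$$\pi_\omega(x)=\alpha_\omega x+\beta_\omega\in\mathbb T^m .$$

For $x\in X$ we have $A\pi_\omega(x)=0$ modulo $1$. Block $j$ of $\pi_\omega(x)$ depends on $x$ only through $x_j$.

For $U\in\mathcal U$ define the *pattern* $t^U$ by $t^U_\omega=z^U$ in the rounds of $U$, and $t^U_\omega=0$ in all other rounds. The pattern $t^0$ is zero in every round. We say that $x_j$ *matches* a pattern $t$ if

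$$\|(\pi_\omega(x)-t_\omega)_j\|\le3\delta$$

in all but at most $2\tau-1$ rounds. The value $x_j$ gets the label $0$ if it matches $t^0$. It gets the label $U$ if $j\in\operatorname{supp}U$ and it matches $t^U$.

No value has two labels. Indeed, for $j\in\operatorname{supp}U$, block $j$ of $t^U$ differs from that of any other pattern by more than $\rho\ge6\delta$ in $J>2(2\tau-1)$ rounds.

Now define

$$f(x)=1-|\{U\in\mathcal U\mid x_{j(U)}\text{ has label }U\}|+|\mathcal U|\cdot|\{j\mid x_j\text{ has no label}\}| .$$

This has the form $\sum_jf_j(x_j)$ with $|f_j|\le|\mathcal U|+1$. Let $I$ consist of the points $x\in X$ with $\|\pi_\omega(x)\|\le\delta$ in all rounds. Let $Z$ consist of the points for which there is a $U\in\mathcal U$ with $\|\pi_\omega(x)-t^U_\omega\|\le3\delta$ in all but at most $2\tau-1$ rounds.

*2) Conditions (T1) and (T2).* If some $x_j$ has no label, then $f(x)\ge1$. Otherwise let $Y_U$ be the set of segments with label $U$. Since $J>k(2\tau-1)$, there is a round $\omega$ of $U$ in which every block is within $3\delta$ of the pattern of its label. In this round $\|\pi_\omega(x)-z^U_{Y_U}\|\le3\delta$, and so

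$$\|Az^U_{Y_U}\|\le3a\delta<\rho .$$

By Lemma 11(b), the set $Y_U$ is $U$-closed. If it contains $j(U)$, then it belongs to $\mathcal B$ by Lemma 11(a). The sets $Y_U$ are disjoint, so by Lemma 9 this happens for at most one $U$. Hence $f(x)\ge0$.

On $I$ all labels are $0$, so $f=1$. At a point of $Z$ the label is $U$ on $\operatorname{supp}U$ and $0$ elsewhere, so $f=0$. For fixed $x$, the points $\pi_\omega(x)$ are independent with distribution $\nu_L$. Thus (2) gives $\Pr[x\in I]\ge\delta^{mw}$.

*3) Condition (T3) for spread sets.* Put

$$\Phi(S)=\mathbb E\,(|S\cap I|-\gamma^{-w}|S\cap Z|)_+ .$$

We claim that, if $S\subseteq X$ is $s$-spread in some $U\in\mathcal U$, then

$$\Phi(S)\le C_2\,|S|\,s^{-2\tau}, \tag{4}$$

where $C_2$ depends only on $A$.

Go through the rounds in a fixed order and maintain a set $S'$, starting with $S'=S$. Round $\omega$ *fails* if the conclusion of Lemma 13 is false for the current $S'$ and $\alpha_\omega$. If the round does not fail and some $x\in S$ has $\|\pi_\omega(x)\|\le\delta$, replace $S'$ by

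$$\{x'\in S'\mid\|\pi_\omega(x')-t^U_\omega\|\le3\delta\}.$$

By (3) with $z=t^U_\omega$, this keeps at least a fraction $\gamma$ of the points. In all other cases leave $S'$ unchanged.

We always have $|S'|\ge\gamma^w|S|$, so $S'$ is always $\gamma^ws$-spread in $U$. Given the earlier rounds, each round therefore fails with probability at most $C_1\gamma^{-w}/s$. The probability of $2\tau$ or more failures is at most

$$\binom w{2\tau}\big(C_1\gamma^{-w}/s\big)^{2\tau}=C_2\,s^{-2\tau}.$$

Suppose that there are fewer failures and that $S\cap I\neq\emptyset$. Then $S'$ was replaced in every round that did not fail, so the final $S'$ lies in $Z$. Consequently $\gamma^{-w}|S\cap Z|\ge|S|\ge|S\cap I|$. This proves (4).

*4) Condition (T3) for all sets.* We divide an arbitrary $S\subseteq X$ into spread parts. This step follows the partitions into dense parts used in [23, 11].

Suppose that $i>D$ points remain, and put $s=(i/D)^{1/\tau}$. Start with the set $S^*$ of remaining points and with $U=L$. As long as $S^*$ is not $s$-spread in $U$, there is an $h\in\mathcal H$, not orthogonal to $U$, that is constant on more than $|S^*|/s$ of its points. Replace $S^*$ by these points and $U$ by $U\cap h^\perp$.

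After $\tau$ replacements we would have more than $i/s^\tau=D$ points in an affine space of dimension $r-\tau$. So the process stops earlier, with $U\in\mathcal U$. By (4),

$$\Phi(S^*)\le C_2|S^*|(D/i)^2 .$$

Remove $S^*$, and repeat until at most $D$ points remain.

The function $\Phi$ is subadditive on disjoint sets, and the last points contribute at most $D$. Give the points of each part $S^*$ the numbers $i-|S^*|+1,\dots,i$. No number is used twice, so

$$\Phi(S)\le D+C_2\sum_{i'\ge1}\min\{1,(D/i')^2\}\le(1+2C_2)D .$$

The theorem follows with $K=\max\{|\mathcal U|+1,\ \delta^{-mw},\ \gamma^{-w},\ 1+2C_2\}$. ∎

**Proof 16** (of Theorem 2(b)). Let $x^0$ be the given solution. In segment $j$, mark the grid points that are congruent to $x^0_j$ modulo $2$ in every coordinate. This is a marking. Its set $X$ contains $x^0+2y$ for all $y\in L\cap\mathbb Z^m$ with $|y|_\infty\le\theta n/2$. Hence $|X|=\Omega(n^r)$.

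An affine space of dimension $r-\tau$ projects injectively onto some $r-\tau$ coordinates, so $D\le(n+1)^{r-\tau}$. Theorem 8 and Lemma 6 give the claim. ∎

### 3.4 The node with arbitrary grids

With grids of different spacing, the single flow equation in (1) can express many equations at once.

**Proof 17** (of Theorem 3(a)). Let $A'=(j^{\,i})$ be the Vandermonde matrix with rows $i=0,\dots,\lfloor d/2\rfloor-1$ and columns $j=1,\dots,d$. Each column is one block. The kernel has dimension $r'=\lceil d/2\rceil$.

Any $\lfloor d/2\rfloor$ columns are independent, so $\kappa(Y)=0$ whenever $|Y|\le d/2$. Every decomposition has a centroid, that is, a vertex all of whose branches have at most $d/2$ elements. Hence $\tau(A')=r'$. The set

$$X'=\{x\in\{-n,\dots,n\}^d\mid A'x=0\}$$

has $\Omega(n^{r'})$ points. By Theorem 8 it has a $(K,1)$-test, with $K$ depending only on $d$.

Put $B=nd^{\,d}+1$ and $v_j=\sum_i j^{\,i}B^i$. For $x\in\{-n,\dots,n\}^d$, all entries of $A'x$ are smaller than $B$ in absolute value. Therefore $\sum_jv_jx_j=0$ holds if and only if $A'x=0$.

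Choose integers $q_j^0$ with sum zero, sufficiently large and positive for the ingoing segments, and sufficiently large and negative for the outgoing ones. Fix an integer pressure $p^0$. In segment $j$, mark the points

$$(p^0,\ q^0_j+3v_jx_j),\qquad -n\le x_j\le n.$$

As the grid take the product of the pressures $p^0,p^0+1$ with the flows $q-1,q,q+1$, for all marked flows $q$. Split each rectangle of this grid into two triangles. There are fewer than $12n+6$ triangles, and the conditions for a marking hold.

For both the node polyhedron and the flow polyhedron, the set $X$ of this marking is $X'$ with renamed values. Take $n=\lfloor(l-6)/12\rfloor$ and apply Lemma 6. ∎

For the upper bounds we split the segments into two halves, as in the algorithm of Horowitz and Sahni [24], and use range trees and segment trees [25].

**Lemma 18** *Let $F$ and $G$ be families of at most $N\ge2$ vectors each, and let $\sigma,\sigma'$ assign real numbers to their members. The polytope $\operatorname{conv}\{u+v\mid u\in F,\ v\in G,\ (u,v)\text{ admissible}\}$ has a formulation of size*

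*(a) $O(N\log N)$, if admissible means $\sigma(u)\le\sigma(v)$ and $\sigma'(u)\le\sigma'(v)$;*

*(b) $O(N)$, if admissible means $0\le\sigma(v)-\sigma(u)\le\xi$ for a given $\xi\ge0$.*

*For the convex hull of several such polytopes these sizes add up.*

**Proof 19** We construct an acyclic digraph with sources $F$ and sinks $G$ in which $v$ is reachable from $u$ exactly for the admissible pairs. The flows of total value one from $F$ to $G$ decompose into paths. They therefore give a formulation with one inequality per arc. For several polytopes we take the disjoint union of the digraphs.

A single comparison $\sigma(u)\le\sigma(v)$ needs $O(N)$ arcs. Take a directed path through the values of $\sigma$ in increasing order. Let $u$ enter it at $\sigma(u)$, and let $v$ leave it at $\sigma(v)$.

(a) Sort all members by $\sigma'$, with those of $F$ first in case of ties, and cut the list in half. For the pairs with $u$ in the first half and $v$ in the second, only the comparison for $\sigma$ remains. Treat both halves recursively.

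(b) For $\xi=0$, use one intermediate vertex for each value of $\sigma$. Otherwise split $\sigma/\xi$ into its integer and fractional parts. A pair is admissible in exactly two cases. Either the integer parts agree and the fractional part of $v$ is at least that of $u$, or the integer part of $v$ is larger by one and its fractional part is at most that of $u$. This needs two paths for each integer part, and $O(N)$ arcs in total. ∎

**Proof 20** (of Theorem 3(b) and (c)).

*1) The relaxation.* For each cell, cut the simplex of its multipliers into $O(1)$ simplices of $\ell_1$-diameter at most $\varepsilon/d$. Cut each of these again at the pressures of its vertices. Every segment now has $O(l)$ *pieces*, each with $O(1)$ vertices. The states of a piece form a set

$$\{(p,q)\mid p^-\le p\le p^+,\ \underline q(p)\le q\le\overline q(p)\}$$

with affine functions $\underline q\le\overline q$ on $[p^-,p^+]$.

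Call a tuple of $d$ pieces, one per segment, *feasible* if their product meets $P$. The convex hull of the products of all feasible tuples is an $\varepsilon$-relaxation.

*2) Its size.* The $O(l)$ end points of the pressure intervals determine a sequence of *atoms*: the end points themselves, and the closed intervals between consecutive ones. Build a balanced binary tree on this sequence. Every tree vertex has a *slab* $[p',p'']$, the union of the atoms below it. Assign a piece to a tree vertex if its pressure interval contains the slab of that vertex, but not the slab of its parent, if there is one. Each piece is assigned to $O(\log l)$ vertices.

Take a feasible tuple and a pressure at which it is feasible. The smallest atom containing this pressure lies in all $d$ intervals. Move up the tree as long as the slab lies in all $d$ intervals. One of the $d$ pieces is assigned to the vertex at which we stop.

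It thus suffices to treat $O(l\log l)$ cases. In each case one slab $[p',p'']$ and one piece are fixed, and we collect the tuples whose intervals all contain the slab and which are feasible within it. Let $\underline Q$ and $\overline Q$ be the sums of the $d$ functions $\underline q$ and $\overline q$. The region between their graphs over the slab is convex. So the tuple is feasible within the slab if and only if

$$\min\{\underline Q(p'),\underline Q(p'')\}\le0\le\max\{\overline Q(p'),\overline Q(p'')\}. \tag{5}$$

Divide the other $d-1$ segments into two groups of size at most $\lfloor d/2\rfloor$, and add the fixed piece to the first group. A member of $F$ chooses a piece and one of its vertices for each segment of the first group, and is zero in the other coordinates. Define $G$ in the same way for the second group. Then $N=O(l^{\lfloor d/2\rfloor})$. Condition (5) is a union of four conditions of the type in Lemma 18(a). Summing over all cases proves Theorem 3(b).

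*3) The flow polyhedron.* Here a tuple of pieces is feasible if and only if zero lies between the sum of their smallest flows and the sum of their largest flows. One application of Lemma 18(a), with $N=O(l^{\lceil d/2\rceil})$, gives the bound on $\operatorname{xc}_\varepsilon$.

For the exact hull, note that a fixed choice of cells leaves $d+1$ equations. At a vertex, therefore, all segments but one are at grid points. The remaining segment $j$ uses either one grid point or two grid points of a cell with different flows. Fix $j$ and these grid points, which can be done in $O(l)$ ways.

The flows of the other segments must now have their sum in a fixed interval, and $\lambda^j$ is an affine function of this sum. Divide these segments into two groups as before. The points of $P$ of this kind are then the admissible sums $u+v$ of Lemma 18(b), with $N=O(l^{\lfloor d/2\rfloor})$. This proves Theorem 3(c). ∎

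## 4 Results for Concrete Subsystems

**Example 21** Consider the node (1) of degree $d\ge3$ with uniform grids, and with outgoing flows now counted as positive. Here $r=d$, and $\kappa(Y)=|Y|-1$ for $\emptyset\ne Y\ne E$. At a vertex of a decomposition where no branch equals $E$, the width is thus the number of segments placed there plus the number of nonempty branches.

This number is at least $3$ at the median of the positions of any three segments. A cubic tree with the segments at its leaves attains $3$. Hence $\tau=3$. The hypothesis of Theorem 2(b) holds with $\theta=1/(3d)$: take the pressure $\lfloor n/2\rfloor$, and flows equal to $\lfloor n/(2d)\rfloor$ times the number of segments on the opposite side.

With $l=2n^2$ triangles per pipe, the exact hull therefore has optimal size $\Theta(l^{3/2})$ for every fixed $d\ge3$, although it has $\Omega(l^{d/2})$ vertices.

**Example 22** Consider flow conservation in a connected network $G$, with one special ordered set on a uniform flow grid for each pipe. Merge all nodes with free supply or demand into one. Then $L$ is the cycle space, and $\tau$ is the treewidth of the bond matroid of $G$.

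If the merged graph is planar, its bond matroid is the cycle matroid of the dual graph $G^*$. Hliněný and Whittle [15] proved that the cycle matroid of a graph with at least one edge has the same treewidth as the graph. Under the hypothesis of Theorem 2(b), the optimal size is therefore $\Theta(n^{\operatorname{tw}(G^*)})$.

The table lists some cases with uniform grids, under the same hypothesis.

| subsystem | linked quantities | dual graph | optimal size |
|---|---|---|---|
| sequence of pipes with free ends | flow | parallel edges | $\Theta(n)$ |
| tree with at least three leaves, all free | flow | outerplanar, with a cycle of length $\ge3$ | $\Theta(n^2)$ |
| ring of at least three nodes, each with a pipe to a free offtake | flow | wheel | $\Theta(n^3)$ |
| node of degree at least three | flow and pressure | – | $\Theta(n^3)$ |

## 5 Conclusions

For linearly linked models on uniform grids with an integer solution well inside them, the cost of convexifying a subsystem is governed by one number, the treewidth of its equations. Choosing a good decomposition is all that a linear or second-order cone formulation can do to lower the exponent. For nodes of large degree it also matters that the segments share one flow spacing. The exponent of $l$ is then $3/2$, while with unrelated spacings it can be about $d/2$.

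Several questions remain open. Our constants depend on the subsystem, and we have not tried to optimise them. For the exact hull of the node polyhedron with pressure equations and arbitrary grids, we only know that the worst-case exponent lies between $\lceil d/2\rceil$ and $d$. For its relaxations a gap of one remains when $d$ is even. We have not treated general semidefinite programs, or subsystems in which the pressure law of a pipe links both of its ends.
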